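# Sweeping process with a degenerating constant of prox-regularity: a sharp weak-$L^1$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discontinuous sweeping process in a Hilbert space when the moving set $C(t)$ is $r(t)$-prox-regular and the function $r$ is merely measurable and may vanish. The Hausdorff variation of $C$ is controlled by a measure whose atoms are smaller than $r(t)$, and the perturbation is Lipschitz and integrably bounded. Let $m(s)$ be the variation, including that due to the perturbation, spent at the instants where $r(t)\le s$. For a nondecreasing gauge $\omega$, we prove that the condition $m(s)\le s-\omega(s)$ near zero guarantees existence if and only if $\int_0\omega(s)s^{-2}\,ds=\infty$. The same criterion governs the uniqueness of solutions that jump by projection. In particular $m(s)\le\kappa s$ with $\kappa<1$ suffices, and it gives Hölder dependence on the initial point with the optimal exponent $1-\kappa$. When the integral converges, we construct Lipschitz moving sets with a continuum of solutions in the plane and with no solution in $\ell^2$. For atomless measures and any finite $\kappa$, well-posedness fails at no more than $\kappa$ instants.

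**Mathematics Subject Classification.** 34A60, 49J52, 49J53, 34G25.

**Keywords and phrases.** Sweeping process, prox-regular set, measure differential inclusion, Nagumo condition, weak $L^1$ space, nonexistence.

## 1. Introduction

This paper examines how much of the uniform prox-regularity assumption is needed in the theory of nonconvex sweeping processes. Given closed subsets $C(t)$ of a real Hilbert space $\mathcal H$, with $t\in I:=[0,T]$, the problem is
$$
(\mathcal P)\qquad -du\in N(C(t);u(t))+f(t,u(t)),\qquad u(0)=u_0\in C(0).
$$
It describes a particle driven by the field $-f$ and pushed by a moving obstacle.

Two planar situations with $f=0$ illustrate the question. In the first, a circular obstacle appears at the origin, so that $C(t)=\{x:t^2-\|x\|^2\le0\}$. The set $C(t)$ is $t$-prox-regular, and a particle starting at the origin may leave along any ray. In the second, the obstacle is a wedge whose vertex is being rounded into an arc of radius $t$, while its boundary moves with speed at most $\kappa<1$. The constant of prox-regularity is again $t$, but we shall see that the motion is now unique. The outcome therefore depends on how far the set travels while this constant is small.

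Moreau [14] solved the unperturbed problem for convex sets of bounded variation. Valadier [21] considered complements of convex sets. In finite dimension, Benabdellah [2] and Colombo and Goncharov [6] obtained existence for arbitrary Lipschitz moving sets, with the Clarke normal cone. The prox-regular theory in Hilbert spaces was developed in [6, 7, 9], among other works.

Our starting point is the theorem of Adly, Nacry and Thibault [1]. They assume that all the sets are $r$-prox-regular for one constant $r>0$, that $f$ is Lipschitz on bounded sets with linear growth, and that the variation is controlled by a measure $\mu$ with $\sup_t\mu(\{t\})<r/2$. Without any compactness, they obtain exactly one solution whose jumps have supremum below $r/2$. For $f=0$, Recupero [19] later admitted all jumps smaller than $r$ and replaced the variation by the retraction. Weaker time regularity is treated in [11, 13, 20]. To our knowledge, all existing well-posedness theorems for prox-regular sets keep $r$ away from zero, at least locally.

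We remove this restriction and determine how far one can go. Let $\lambda$ be the Lebesgue measure. Our assumptions are the following.

- **(H1)** The sets $C(t)$ are nonempty and closed. For a finite positive measure $\mu$ on $]0,T]$, one has $|d(y,C(t))-d(y,C(s))|\le\mu(]s,t])$ for all $y\in\mathcal H$ and $s\le t$.
- **(H2)** The function $r:I\to[0,+\infty]$ is Borel, and $C(t)$ is $r(t)$-prox-regular. Nothing is required when $r(t)=0$.
- **(H3)** The mappings $f(\cdot,x)$ are strongly measurable. For some nonnegative $\beta,L\in L^1(I,\lambda)$, one has $\|f(t,x)\|\le\beta(t)$ and $f(t,\cdot)$ is $L(t)$-Lipschitz.
- **(H4)** One has $\mu(\{t\})<r(t)$ at every atom $t$ of $\mu$.

Put
$$
\nu:=\mu+\beta\lambda,\qquad m(s):=\nu(\{t\in I:r(t)\le s\}).
$$
A *gauge* is a nondecreasing function $\omega$ on $]0,1]$ with $0\le\omega(s)\le s$. The uniform lower bound on $r$ is replaced by:

- **(H$_\omega$)** For some $s_0\in\,]0,1]$, one has $m(s)\le s-\omega(s)$ for all $s\in\,]0,s_0]$.

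We call a solution *regular* when its jumps do not exceed the atoms of $\mu$. Under (H4), this means that it jumps by projection (Proposition 4.2). If $\mu$ has no atom, every solution is regular.

**Theorem 1.1.** *For a gauge $\omega$, the following assertions are equivalent.*

(a) *One has*
$$
\int_0^1\frac{\omega(s)}{s^2}\,ds=+\infty. \tag{D}
$$

(b) *In every Hilbert space, every problem $(\mathcal P)$ satisfying* (H1)–(H4) *and* (H$_\omega$) *has a solution.*

(c) *In every Hilbert space, every such problem has at most one regular solution.*

*If* (D) *holds, a regular solution exists and depends continuously on $u_0$. If* (D) *fails, then* (b) *fails in $\ell^2$ and* (c) *fails in $\mathbb R^2$, already with $f=0$ and $\mu\le\lambda$.*

The inequality $m(s)\le\kappa s$ is a weak-$L^1$ bound on the curvature $1/r$. Thus every $\kappa<1$ is admissible, whereas $\kappa=1$ is not. At the threshold, the bound $m(s)\le s-s/\log^p(e/s)$, with $p>0$, is sufficient exactly when $p\le1$. The positive result allows reentrant corners at a dense set of instants, with $1/r$ integrable on no interval (Example 7.3). The inequality in (H4) cannot be made nonstrict either (Proposition 8.3).

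The constant $1$ is reminiscent of the uniqueness theorem of Nagumo [16] and Perron [17] for ordinary differential equations with Lipschitz constant $1/t$. From that theorem we borrow the idea of combining a bound on the velocity with a singular Lipschitz estimate. Here the singular instants may be arranged arbitrarily in time, jumps are allowed, and existence must be proved without compactness.

Sections 2 and 3 contain the preliminaries and a Gronwall type lemma. Section 4 defines solutions. Existence and uniqueness are proved in Sections 5 and 6, and the counterexamples occupy Sections 7 and 8. Theorem 1.1 is the conjunction of Theorems 5.1, 6.1, 7.1 and 8.1. Section 9 treats weak-$L^1$ bounds above the threshold.

## 2. Notation and preliminaries

The closed unit ball of $\mathcal H$ is $\mathbb B$, and $d_S=d(\cdot,S)$ is the distance from a set $S$. All measures on $I$ are finite, positive and Borel, with no mass at $0$. The atomless part of a measure $\gamma$ is denoted by $\gamma_c$.

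### 2.1. Normal cone and prox-regular sets

Let $S$ be nonempty and closed, and let $x\in S$. The *proximal normal cone* $N(S;x)$ is the convex cone of all $\zeta$ such that, for some $\sigma\ge0$,
$$
\langle\zeta,z-x\rangle\le\sigma\|z-x\|^2\quad\text{for all }z\in S.
$$
It contains $y-x$ whenever $x$ is a nearest point of $y$ in $S$. The points having a nearest point in $S$ are dense in $\mathcal H$ (see [5, 8]).

For $r\in\,]0,+\infty]$, the set $S$ is *$r$-prox-regular* if
$$
\langle\zeta,z-x\rangle\le\frac{\|\zeta\|}{2r}\|z-x\|^2\quad\text{for all }x,z\in S,\ \zeta\in N(S;x). \tag{2.1}
$$
For finite $r$ and a unit normal $\zeta$, this says that the open ball with center $x+r\zeta$ and radius $r$ misses $S$. The proximal, limiting and Clarke normal cones of such a set coincide, and the projection $P_S(y)$ is well defined when $d_S(y)<r$ (see [18]).

We shall use the following standard example. Let $D$ be nonempty, closed and convex, let $0<r<\infty$, and suppose that $S=\{d_D\ge r\}$ is nonempty. Since $d_D$ is $C^1$ outside $D$,
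$$
N(S;y)=\mathbb R_+\,(P_D(y)-y)\quad\text{if }d_D(y)=r, \tag{2.2}
$$
and $N(S;y)=\{0\}$ at the other points of $S$. The open ball with center $P_D(y)$ and radius $r$ misses $S$, so $S$ is $r$-prox-regular.

### 2.2. Differentiation of measures

Let $\varrho$ be a measure on $I$ and let $g\in L^1(I,\mathcal H,\varrho)$. For $\varrho$-almost every $t$, one has $\varrho(]s,t])>0$ for all $s<t$, and
$$
\lim_{s\uparrow t}\frac1{\varrho(]s,t])}\int_{]s,t]}g\,d\varrho=g(t). \tag{2.3}
$$
We refer to [15] and to [1, Section 2.5].

## 3. Preparatory results

We first recall the product form of Gronwall's inequality.

**Lemma 3.1.** *Let $\gamma$ be a measure on $I$ with $\gamma(\{t\})<1$ for all $t$, and let $b>0$. If a bounded Borel function $y\ge0$ satisfies $y(t)\le b+\int_{]0,t]}y\,d\gamma$ on $I$, then*
$$
\sup_I y\le b\,e^{\gamma_c(I)}\prod_t\big(1-\gamma(\{t\})\big)^{-1}.
$$

*Proof.* The function $z(t):=b+\int_{]0,t]}y\,d\gamma$ satisfies $dz\le z\,d\gamma$. Hence the atomless part of $d(\log z)$ is at most $\gamma_c$, and the jump of $\log z$ at $t$ is at most $-\log(1-\gamma(\{t\}))$. Adding these contributions gives the bound. $\square$

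The next lemma is the main estimate. Its proof spreads each atom over an interval of radii, so that jumps and continuous motion can be treated together.

**Lemma 3.2.** *Assume* (H4) *and* (H$_\omega$)*. There is a constant $M$ with the following property. Let $y\ge0$ be a bounded Borel function such that*
$$
y(t)\le\delta+\int_{]0,t]}\min\Big\{1,\frac yr\Big\}\,d\nu+\int_0^tLy\,d\lambda\quad\text{for all }t\in I. \tag{3.1}
$$
*If $s\in\,]0,s_0]$, $\omega(s)>0$ and $0\le\delta\le\omega(s)$, then*
$$
\sup_Iy\le M\exp\Big(-\int_s^{s_0}\frac{\omega(\sigma)}{\sigma^2}\,d\sigma\Big).
$$

*Proof.* Since $m(0)=0$, we have $r>0$ $\nu$-almost everywhere. Bound the minimum by $1$ on $\{r\le s\}$ and by $y/r$ elsewhere. This gives
$$
y(t)\le\delta+m(s)+\int_{]0,t]}y\,d\gamma,\qquad\gamma:=\mathbf 1_{\{r>s\}}\,r^{-1}\nu+L\lambda. \tag{3.2}
$$
Put $b:=\omega(s)+m(s)\in\,]0,s]$, $a_t:=\nu(\{t\})$ and $E:=\{s<r\le s_0\}$. Lemma 3.1 yields $\sup y\le bM_0e^\Lambda$, where
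$$
M_0:=e^{\|L\|_1+\nu(I)/s_0}\prod_{r(t)>s_0}\Big(1-\frac{a_t}{r(t)}\Big)^{-1},\qquad
\Lambda:=\int_E\frac{d\nu_c}r-\sum_{t\in E}\log\Big(1-\frac{a_t}{r(t)}\Big).
$$
The constant $M_0$ does not depend on $s$. It is finite by (H4) and the summability of the atoms.

Define a measure $\pi$ on $]0,\infty[$ as follows. Take the image of $\nu_c|_E$ under $r$, and add, for each atom $t\in E$, the Lebesgue measure on $[r(t)-a_t,r(t)]$. The total mass of $\pi$ is $\nu(E)\le s_0$, and
$$
\Lambda=\int\frac{d\pi(\sigma)}\sigma=\int_0^\infty\frac{\pi(]0,\sigma])}{\sigma^2}\,d\sigma.
$$
For $t\in E$ we have $a_t+m(s)\le m(r(t))\le r(t)-\omega(s)$, that is, $r(t)-a_t\ge b$. Thus $\pi$ is carried by $[b,s_0]$. We claim that
$$
\pi(]0,\sigma])\le\sigma-\omega(\sigma)\quad\text{for }\sigma\in[b,s_0]. \tag{3.3}
$$
If no atom $t\in E$ satisfies $r(t)-a_t<\sigma<r(t)$, the left side is at most $m(\sigma)$, and (3.3) holds. Otherwise, let $r^*\le s_0$ be the supremum of $r(t)$ over these atoms. Only instants with $r\le r^*$ contribute to $\pi(]0,\sigma])$. For each of these atoms, the portion $]\sigma,r(t)]$ of its interval does not contribute. Hence
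$$
\pi(]0,\sigma])\le m(r^*)-(r^*-\sigma)\le\sigma-\omega(r^*)\le\sigma-\omega(\sigma),
$$
which proves the claim. Consequently,
$$
\Lambda\le\log\frac{s_0}b-\int_b^{s_0}\frac{\omega(\sigma)}{\sigma^2}\,d\sigma+1.
$$
Since $b\le s$, the lemma holds with $M:=e\,s_0M_0$. $\square$

A gauge satisfying (D) is positive. Therefore (H4), (H$_\omega$) and (D) imply the following property.

- **(S)** One has $r>0$ $\nu$-almost everywhere, and for every $\eta>0$ there is $\delta>0$ such that (3.1) implies $\sup_Iy\le\eta$.

We also need a version of (2.1) whose error term is independent of $r$. For $d\ge0$, set
$$
\varphi_r(d):=\min\{d,\ d^2/(2r)\},\qquad\varphi_0(d):=d,\qquad\varphi_\infty(d):=0.
$$
Direct differentiation shows that $\varphi_r(d)$ is $2$-Lipschitz in $d$, and also $2$-Lipschitz in $r\in[0,\infty[$.

**Lemma 3.3.** *Let $S$ be $r$-prox-regular with $r\in[0,\infty]$, let $x\in S$ and let $\zeta\in N(S;x)\cap\mathbb B$. Then*
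$$
\langle\zeta,z-x\rangle\le\varphi_r(\|z-x\|)+3d_S(z)\quad\text{for all }z\in\mathcal H.
$$

*Proof.* The function $z\mapsto\langle\zeta,z-x\rangle-\varphi_r(\|z-x\|)$ is $3$-Lipschitz. It is nonpositive on $S$ by (2.1) and the Cauchy–Schwarz inequality. $\square$

The last lemma is a variant of Moreau's inequality for the squared norm.

**Lemma 3.4.** *Let $w(t)=w(0)+\int_{]0,t]}v\,d\varrho$ with $v\in L^1(I,\mathcal H,\varrho)$. For $\eta>0$, put $|x|_\eta:=(\|x\|^2+\eta^2)^{1/2}$. Then*
$$
|w(t)|_\eta\le|w(0)|_\eta+\int_{]0,t]}\frac{\langle w,v\rangle}{|w|_\eta}\,d\varrho.
$$

*Proof.* For a subdivision $(t_i)$ of $[0,t]$, convexity gives
$$
|w(t_i)|_\eta-|w(t_{i-1})|_\eta\le\int_{]t_{i-1},t_i]}\frac{\langle w(t_i),v\rangle}{|w(t_i)|_\eta}\,d\varrho.
$$
Sum over $i$ and let the mesh tend to zero. Since $w$ is right continuous, dominated convergence applies. $\square$

## 4. Concept of solution

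From now on, $\varrho:=\mu+\lambda$. The definition of a solution is that of [1, Definition 4.1], written in integral form with proximal normals.

**Definition 4.1.** A mapping $u:I\to\mathcal H$ is a *solution* of $(\mathcal P)$ if $u(t)\in C(t)$ for all $t$ and
$$
u(t)=u_0-\int_{]0,t]}\xi\,d\varrho-\int_0^tf(\tau,u(\tau))\,d\tau\quad\text{for all }t\in I,
$$
where $\xi\in L^1(I,\mathcal H,\varrho)$ and $\xi(t)\in N(C(t);u(t))$ for $\varrho$-almost every $t$. The solution is *regular* if $\|u(t)-u(t^-)\|\le\mu(\{t\})$ for all $t\in\,]0,T]$.

Some restriction on jumps is necessary for uniqueness, since a normal ray may cross the obstacle and meet the set again. Part (a) below shows that the solutions in the uniqueness class of [1] are regular. Part (b) is estimate (5.3) of [1], which does not need prox-regularity.

**Proposition 4.2.** *Assume* (H1)–(H4)*, and let $u$ be a solution.*

(a) *At an atom $t$ of $\mu$, the number $J:=\|u(t)-u(t^-)\|$ satisfies either $J\le\mu(\{t\})$ or $J\ge2r(t)-\mu(\{t\})$. The first case occurs if and only if $u(t)=P_{C(t)}(u(t^-))$.*

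(b) *If $u$ is regular, then $\|\xi\|\varrho\le\mu+\|f(\cdot,u(\cdot))\|\lambda$. In particular $\xi\varrho=\zeta\nu$, where $\zeta(t)\in N(C(t);u(t))\cap\mathbb B$ for $\nu$-almost every $t$.*

*Proof.* (a) The vector $n:=u(t^-)-u(t)$ is normal to $C(t)$ at $u(t)$, and (H1) gives $d(u(t^-),C(t))\le\mu(\{t\})$. If $J\le r(t)$, then (2.1) shows that $u(t)$ is a nearest point of $u(t^-)$, so $J\le\mu(\{t\})$. If $J>r(t)$, then $u(t)$ is not a nearest point. In that case the open ball with center $u(t)+r(t)n/J$ and radius $r(t)$ misses $C(t)$, whence $\mu(\{t\})\ge r(t)-(J-r(t))$.

(b) At atoms, the inequality is the definition of regularity. Let $t$ be a nonatom at which $\xi(t)$ is normal and at which (2.3) holds for $\xi$, for $d\mu/d\varrho$ and for $F:=f(\cdot,u(\cdot))\,d\lambda/d\varrho$. Put $h:=\varrho(]s,t])$. As $s\uparrow t$, we have $h\to0$ and $(u(s)-u(t))/h\to\xi(t)+F(t)$.

Choose $z_s\in C(t)$ with $\|z_s-u(s)\|\le\mu(]s,t])+h^2$. Then $\|z_s-u(t)\|=O(h)$, so the definition of a proximal normal gives
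$$
\langle\xi(t),u(s)-u(t)\rangle\le\|\xi(t)\|\,\mu(]s,t])+O(h^2).
$$
Dividing by $h$ and passing to the limit, we obtain $\|\xi(t)\|\le\frac{d\mu}{d\varrho}(t)+\|F(t)\|$. $\square$

## 5. Existence result

**Theorem 5.1.** *Assume* (H1)–(H4) *and* (H$_\omega$) *for a gauge satisfying* (D)*. Then $(\mathcal P)$ has a regular solution for every $u_0\in C(0)$.*

We first introduce approximate solutions. For $\varepsilon\in[0,1]$, an *$\varepsilon$-solution* is a mapping
$$
u(t)=u(0)-\int_{]0,t]}\zeta\,d\nu-\int_0^tg\,d\lambda, \tag{5.1}
$$
where $\zeta$ and $g$ are strongly measurable, $\|\zeta\|\le1$, $\|g\|\le\beta$, and the following conditions hold.

(i) $d(u(t),C(t))\le\varepsilon$ for all $t$.

(ii) $\int_I\|g-f(\cdot,u(\cdot))\|\,d\lambda\le\varepsilon$.

(iii) There is a Borel function $\chi\ge0$ with $\int\chi\,d\nu\le\varepsilon$ such that, for $\nu$-almost every $t$,
$$
\langle\zeta(t),z-u(t)\rangle\le\varphi_{r(t)}(\|z-u(t)\|)+3d(z,C(t))+\chi(t)\quad\text{for all }z\in\mathcal H.
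$$

**Lemma 5.2.** *Assume* (H1)–(H3) *and $m(0)=0$. If $u_1$ and $u_2$ are $\varepsilon$-solutions, then $y:=\frac12\|u_1-u_2\|$ satisfies* (3.1) *with*
$$
\delta=\|u_1(0)-u_2(0)\|+3(\nu(I)+1)\sqrt\varepsilon.
$$

*Proof.* Put $w:=u_1-u_2$. Test (iii) for each mapping at the value of the other, and use (i). We get
$$
\langle w,\zeta_2-\zeta_1\rangle\le2\varphi_r(\|w\|)+6\varepsilon+\chi_1+\chi_2\quad\nu\text{-a.e.}
$$
Moreover $\varphi_r(\|w\|)/|w|_\eta\le\min\{1,y/r\}$. Lemma 3.4, (ii) and (H3) then give
$$
2y(t)\le\|w(0)\|+\eta+\frac{(6\nu(I)+2)\varepsilon}\eta+2\varepsilon+2\int_{]0,t]}\min\Big\{1,\frac yr\Big\}d\nu+2\int_0^tLy\,d\lambda.
$$
Take $\eta=\sqrt\varepsilon$ if $\varepsilon>0$, and let $\eta\downarrow0$ otherwise. $\square$

*Proof of Theorem 5.1.* We use Moreau's catching-up algorithm with two changes. The nodes are chosen by Lusin's theorem, so that they sample $r$ correctly. Each point is also moved slightly before being projected, because a nearest point need not exist. Another use of inexact projections can be found in [10].

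Fix a real $R>\max\{1,\mu(I)\}$. Replacing $r$ by $\min\{r,R\}$ preserves the assumptions, so we suppose that $r\le R$.

**Step 1. Construction of approximate solutions.** Let $\delta>0$. Choose a compact set $K\subset I$ such that $\nu(I\setminus K)\le\delta$ and $r|_K$ is continuous. There is a subdivision $0=t_0<\dots<t_p=T$ such that, for every $i$:

- $\nu(]t_{i-1},t_i[)\le\delta$;
- $|r(t)-r(t_i)|\le\delta$ for all $t\in K\cap\,]t_{i-1},t_i]$.

Indeed, start from a subdivision with the first property, fine enough that $r|_K$ oscillates by at most $\delta$ on each closed cell. Then insert the last point of $K$ in each closed cell that meets $K$.

Put $h_i:=\nu(]t_{i-1},t_i])$, $\eta:=\delta/(2p)$ and $x_0:=u_0$. Given $x_{i-1}\in C(t_{i-1})$, set
$$
F_i:=\int_{t_{i-1}}^{t_i}f(\tau,x_{i-1})\,d\tau.
$$
Choose a point $\tilde x_i$ within distance $\eta$ of $x_{i-1}-F_i$ that has a nearest point $x_i$ in $C(t_i)$. By (H1) and (H3), $\|\tilde x_i-x_i\|\le h_i+\eta$. Hence
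$$
\zeta_i:=\frac{\tilde x_i-x_i}{h_i+\eta}\in N(C(t_i);x_i)\cap\mathbb B.
$$
Define $u$ by (5.1), with $u(0)=u_0$ and with $\zeta=\zeta_i$ and $g=f(\cdot,x_{i-1})$ on $]t_{i-1},t_i]$. The vector
$$
x_{i-1}-F_i-h_i\zeta_i-x_i=(x_{i-1}-F_i-\tilde x_i)+\eta\zeta_i
$$
has norm at most $2\eta$. By induction, $\|u(t_i)-x_i\|\le2i\eta\le\delta$.

We also have $\|u(t)-u(s)\|\le2\nu(]s,t])$. For $t\in\,]t_{i-1},t_i[$ it follows that $\|u(t)-x_{i-1}\|\le3\delta$. Therefore $d(u(t),C(t))\le4\delta$ on $I$, and the integral in (ii) is at most $3\delta\|L\|_1$.

For $t\in K\cap\,]t_{i-1},t_i]$, apply Lemma 3.3 at $x_i\in C(t_i)$. The Lipschitz properties of $\varphi$ and (H1) give the inequality in (iii) with error
$$
2\delta+3\|x_i-u(t)\|+3\mu(]t,t_i])\le5\delta+9\nu(]t,t_i])=:\chi(t).
$$
For $t\notin K$, it holds with $\chi(t):=R$, because $d-\varphi_r(d)\le r/2$. Since
$$
\int_{]t_{i-1},t_i]}\nu(]t,t_i])\,d\nu(t)\le\nu(]t_{i-1},t_i[)\,h_i\le\delta h_i,
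$$
we get $\int\chi\,d\nu\le(14\nu(I)+R)\delta$. Thus $\varepsilon$-solutions starting from $u_0$ exist for every $\varepsilon\in\,]0,1]$.

**Step 2. Convergence.** Let $u_n$ be a $2^{-n}$-solution starting from $u_0$, with associated mappings $\zeta_n$, $g_n$, $\chi_n$. By Lemma 5.2 and (S), the sequence $(u_n)$ is uniformly Cauchy. Its limit $u$ satisfies $u(t)\in C(t)$ for all $t$, and $g_n\to f(\cdot,u(\cdot))$ in $L^1$.

Along a subsequence, $\zeta_n$ converges weakly in $L^2(I,\mathcal H,\nu)$ to some $\zeta$ with $\|\zeta\|\le1$. Hence (5.1) holds for $u$, with $g=f(\cdot,u(\cdot))$.

**Step 3. The limit is a solution.** We use Mazur's lemma, as in [1, 3]. For $\nu$-almost every $t$, the vector $\zeta(t)$ belongs to $\overline{\mathrm{co}}\{\zeta_k(t):k\ge n\}$ for every $n$. We may also assume that $r(t)>0$ and $\chi_n(t)\to0$, since $\sum_n\int\chi_n\,d\nu<\infty$. For such $t$ and every $z\in C(t)$, condition (iii) yields
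$$
\langle\zeta(t),z-u(t)\rangle\le\limsup_n\,\langle\zeta_n(t),z-u_n(t)\rangle\le\frac{\|z-u(t)\|^2}{2r(t)}.
$$
So $\zeta(t)\in N(C(t);u(t))$, and $u$ is a solution with $\xi=\zeta\,d\nu/d\varrho$. It is regular because $\|\zeta\|\le1$ and $\nu(\{t\})=\mu(\{t\})$. $\square$

## 6. Uniqueness

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, the regular solution is unique. If $u_1$, $u_2$ are regular solutions and $\|u_1(0)-u_2(0)\|\le\omega(s)$ for some $s\in\,]0,s_0]$, then*
$$
\sup_I\|u_1-u_2\|\le2M\exp\Big(-\int_s^{s_0}\frac{\omega(\sigma)}{\sigma^2}\,d\sigma\Big). \tag{6.1}
$$

*Proof.* By Proposition 4.2(b) and Lemma 3.3, regular solutions are $0$-solutions. Lemmas 5.2 and 3.2 give (6.1). When the initial points coincide, let $s\downarrow0$. $\square$

The choice $\omega(s)=(1-\kappa)s$ gives the following statement.

**Corollary 6.2.** *Assume* (H1)–(H4)*, and suppose that $m(s)\le\kappa s$ for all small $s$, where $0\le\kappa<1$. Then each initial point has exactly one regular solution. There is a constant $M'$ such that*
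$$
\sup_I\|u_1-u_2\|\le M'\|u_1(0)-u_2(0)\|^{1-\kappa}
$$
*for all regular solutions whose initial points are sufficiently close.*

The hypothesis on $m$ holds with $\kappa=0$ when $r$ is a positive constant. It holds with every $\kappa>0$ when $1/r\in L^1(\nu)$, because $m(s)\le s\int_{\{r\le s\}}r^{-1}d\nu$.

## 7. Optimality in the plane

In this section and the next, $f=0$ and $\beta=0$.

### 7.1. A rounded wedge

Fix $\alpha\in\,]0,\pi/3]$ and put $k:=1/\cos\alpha$. Write
$$
n(\vartheta):=(\sin\vartheta,\cos\vartheta),\qquad n'(\vartheta):=(\cos\vartheta,-\sin\vartheta),\qquad\mathbf e:=n(0).
$$
Let $\ell$ be a Borel function with $0\le k\ell\le1$, and put $c(t):=k\int_0^t\ell\,d\lambda$. Define
$$
C(t):=\bigcup_{|\vartheta|\le\alpha}\{x\in\mathbb R^2:\langle x,n(\vartheta)\rangle\ge t-c(t)\cos\vartheta\}. \tag{7.1}
$$
Each of these half-planes moves with velocity $1-k\ell\cos\vartheta\in[0,1-\ell]$. Hence (H1) holds with $\mu=(1-\ell)\lambda$.

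Let $D$ be the polar cone of $\{n(\vartheta):|\vartheta|\le\alpha\}$. For $t>0$, we have $C(t)+c(t)\mathbf e=\{d_D\ge t\}$. Thus (H2) holds with $r(t)=t$, and
$$
m(s)=s-\int_0^s\ell\,d\lambda\quad\text{for }0<s\le T. \tag{7.2}
$$

Suppose that $\vartheta(t)\in[-\alpha,\alpha]$ solves $t\dot\vartheta=-k\ell\sin\vartheta$. This means that $\tan(\vartheta/2)$ solves the linear equation $\dot z=-k\ell z/t$. Since $\mathbf e=\cos\vartheta\,n(\vartheta)-\sin\vartheta\,n'(\vartheta)$, the curve
$$
u(t):=t\,n(\vartheta(t))-c(t)\mathbf e \tag{7.3}
$$
satisfies $\dot u=(1-k\ell\cos\vartheta)\,n(\vartheta)$. By (2.2), it solves the sweeping process.

### 7.2. Failure of uniqueness

Let $\omega$ be a gauge for which (D) fails, and put $\ell_\omega(t):=2\omega(2t)/t$ for $0<t\le1/2$. Then
$$
\lim_{t\downarrow0}\ell_\omega(t)=0,\qquad\int_0^{1/2}\frac{\ell_\omega(t)}t\,dt<\infty,\qquad\int_0^s\ell_\omega\,d\lambda\ge\omega(s). \tag{7.4}
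$$
The first property follows from $\omega(s)/s\le2\int_s^{2s}\omega(\sigma)\sigma^{-2}d\sigma$. The second is a change of variable. For the third, integrate over $[s/2,s]$ and use $2\log2>1$.

**Theorem 7.1.** *Suppose that the gauge $\omega$ does not satisfy* (D)*. For some $T>0$, there is a moving set in $\mathbb R^2$ satisfying* (H1)–(H4) *and* (H$_\omega$)*, with $r(t)=t$ and $\mu\le\lambda$, for which a continuum of Lipschitz solutions starts from the origin. Each $C(t)$ is the complement of an open convex set.*

*Proof.* Take (7.1) with $\alpha=\pi/3$ and $\ell=\ell_\omega$, and choose $T\le 1/2$ so small that $2\ell\le1$ on $]0,T]$. Condition (H$_\omega$) follows from (7.2) and (7.4). For each $\vartheta_0\in[-\alpha,\alpha]$, define $\vartheta$ by
$$
\tan\frac{\vartheta(t)}2=\tan\frac{\vartheta_0}2\,\exp\Big(-k\int_0^t\frac{\ell(\tau)}\tau\,d\tau\Big).
$$
The integral is finite by (7.4). The corresponding curves (7.3) are therefore distinct solutions starting from $0$. $\square$

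### 7.3. The Hölder exponent

**Proposition 7.2.** *Let $0<\kappa<1$ and $q>1-\kappa$. There is a planar moving set satisfying the assumptions of Corollary 6.2, with $m(s)=\kappa s$ near zero, for which $u_0\mapsto u(T)$ is not locally $q$-Hölder.*

*Proof.* Take (7.1) with $T=1$ and $\ell\equiv1-\kappa$. Choose $\alpha$ so small that $k(1-\kappa)<\min\{1,q\}$. Let $\bar u$ be the solution (7.3) with $\vartheta\equiv0$.

For $\delta\in\,]0,1[$, define $u_\delta$ on $[\delta,1]$ by (7.3), with
$$
\tan(\vartheta(t)/2)=\tan(\alpha/2)\,(\delta/t)^{k(1-\kappa)}.
$$
On $[0,\delta]$, put $u_\delta(t):=u_\delta(\delta)-\kappa(\delta-t)n(\alpha)$. On that interval,
$$
u_\delta(t)+c(t)\mathbf e=t\,n(\alpha)+k(1-\kappa)(\delta-t)\sin\alpha\;n'(\alpha),
$$
and the last term is the projection of the left side onto $D$. By (2.2), $u_\delta$ is a solution on $[0,1]$. We have $\|u_\delta(0)-\bar u(0)\|\le\delta$, whereas $\|u_\delta(1)-\bar u(1)\|=2\sin(\vartheta(1)/2)$ is of order $\delta^{k(1-\kappa)}$. $\square$

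**Example 7.3.** For $j\ge1$, let $W_j(t)$, $t\ge0$, be the set (7.1) with $\ell\equiv1-8^{-j}$ and a sufficiently small angle. Let $(t_j)$ be dense in $[0,1]$. In the Hilbert sum of countably many planes, put
$$
C(t):=\{(x_j):x_j\in W_j(4^j|t-t_j|)\text{ for all }j\}.
$$
The $j$-th factor moves with speed at most $2^{-j}$ and stays within $2^{-j}$ of the origin. So (H1) holds with $\mu=\lambda$. Summing (2.1) over the factors gives (H2) with $r(t)=\inf_j4^j|t-t_j|$. Then $m(s)\le2s\sum_j4^{-j}=2s/3$, and Corollary 6.2 applies.

The circular arcs show that no larger $r(t)$ is possible. Thus $1/r$ is integrable on no interval, and every $C(t_j)$ has a reentrant corner.

## 8. Failure of existence

As with Peano's theorem (see [12]), existence can be lost in infinite dimension. Here this happens at the same threshold as the loss of uniqueness.

**Theorem 8.1.** *Suppose that the gauge $\omega$ does not satisfy* (D)*. For some $T>0$, there is a moving set in $\ell^2$ satisfying* (H1)–(H4) *and* (H$_\omega$)*, with $r(t)=t$, $\mu\le\lambda$ and $C(0)=\{0\}$, such that $(\mathcal P)$ has no solution on any interval $[0,T']$ with $0<T'\le T$.*

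The set $C(t)$ will be a piece of a sphere of radius $t$. As $t\downarrow0$, the directions occupied by this piece tend weakly to zero. The dynamics, however, will force the direction of any solution to converge strongly.

### 8.1. A family of spherical sets

Let $(e_j)_{j\ge0}$ be the canonical basis of $\ell^2$, and put $p_n:=e_{n+1}+e_{n+2}$.

**Lemma 8.2.** *There are nonempty closed subsets $\Sigma_a$ of the unit sphere, indexed by $a\ge0$, and a Lipschitz curve $a\mapsto b_a$ of finite total length, with the following properties.*

(a) *$\Sigma_a$ is $1$-prox-regular, and $\pm\theta\in N(\Sigma_a;\theta)$ for every $\theta\in\Sigma_a$.*

(b) *For all $a,a'$, each point of $\Sigma_a$ is within $3|a-a'|$ of a point of $\Sigma_{a'}$.*

(c) *If $a'\le a$, each point of $\Sigma_a$ is within $\|b_a-b_{a'}\|$ of a point of $\Sigma_{a'}$.*

(d) *If $a\in[n,n+1]$ and $\theta\in\Sigma_a$, then $\langle\theta,p_n\rangle\ge2^{-n-3}$, and $\theta_j=0$ for $j<n$.*

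*Proof.* For $a\in[n,n+1]$, put $\psi:=\frac\pi2(a-n)$ and
$$
O_a:=\{q\in\ell^2:\ q_j\ge0\text{ for all }j,\ \ q_j=0\text{ for }j<n,\ \ q_n\sin\psi\le q_{n+1}\cos\psi\},
$$
$$
b_a:=(n+1-a)\,2^{-n-1}e_{n+1}+(a-n)\,2^{-n-2}e_{n+2}.
$$
These definitions agree at the integers. The closed convex cones $O_a$ decrease as $a$ increases. We have $b_a\in O_a$ and $\|b_a\|\le1/2$, and $\|db_a/da\|\le2^{-n}$ on $]n,n+1[$. Set
$$
Q_a:=\{q+\|q\|b_a:q\in O_a\}.
$$
This cone is closed, because $q\mapsto q+\|q\|b_a$ is bi-Lipschitz. It also equals
$$
\{q+\sigma b_a:\ q\in O_a,\ \sigma\ge\|q\|\}.
$$
Indeed, given such $q$ and $\sigma$, the intermediate value theorem provides $h\in[0,\sigma]$ with $\|q+hb_a\|=\sigma-h$, and $q+hb_a\in O_a$. The second description shows that $Q_a$ is convex.

Let $\Sigma_a$ be the set of unit vectors of $Q_a$, that is,
$$
\Sigma_a=\Big\{\frac{q+b_a}{\|q+b_a\|}:\ q\in O_a,\ \|q\|=1\Big\}.
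$$
The denominators lie in $[1,2]$, since all coordinates are nonnegative.

(a) The vectors $\pm\theta$ are proximal normals to the unit sphere, hence to $\Sigma_a$. Write $\zeta\in N(\Sigma_a;\theta)$ as $\sigma\theta+\zeta_0$ with $\zeta_0\perp\theta$. For $\tilde\theta\in\Sigma_a$, the curve $h\mapsto(\theta+h\tilde\theta)/\|\theta+h\tilde\theta\|$, $h\ge0$, stays in $\Sigma_a$. Its initial velocity is $\tilde\theta-\langle\tilde\theta,\theta\rangle\theta$, so $\langle\zeta_0,\tilde\theta\rangle\le0$. Therefore
$$
\langle\zeta,\tilde\theta-\theta\rangle\le\sigma\langle\theta,\tilde\theta-\theta\rangle\le\tfrac12\|\zeta\|\,\|\tilde\theta-\theta\|^2.
$$

(b), (c) Radial projection onto the sphere is $1$-Lipschitz outside the open unit ball. If $a'\le a$, we may keep the same $q\in O_a\subset O_{a'}$, which proves (c). For the opposite direction, let $n\le a'\le a\le n+1$. A unit vector of $O_{a'}$ can be brought into $O_a$ by rotating its coordinates $(q_n,q_{n+1})$ through an angle at most $\frac\pi2(a-a')$. Since $\frac\pi2+1\le3$, assertion (b) follows by concatenation.

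(d) This follows from the definitions and from $\langle b_a,p_n\rangle\ge2^{-n-2}$. $\square$

### 8.2. Proof of Theorem 8.1

**Step 1. The moving set.** Let $\ell=\ell_\omega$. By (7.4), we can choose $1/2\ge T=T_0>T_1>\cdots$, tending to zero, such that
$$
\ell\le4^{-n-5}\ \text{ on }]0,T_n],\qquad\int_0^{T_n}\frac{\ell(t)}t\,dt\le4^{-n},\qquad A_n:=\log\frac{T_n}{T_{n+1}}\ge4^{n+5}.
$$
For $t\in\,]T_{n+1},T_n]$, put
$$
a(t):=n+\frac{\log(T_n/t)}{A_n},\qquad\gamma(t):=2^{n+4}\Big(\ell(t)+\frac9{A_n^2}\Big).
$$
On this interval, $\gamma\le2^{-n-5}$. Let $c$ be the Lipschitz curve with $c(0)=0$ and $\dot c=\gamma p_n$ almost everywhere on $]T_{n+1},T_n]$. Then
$$
\int_0^T\frac{\|\dot c(t)\|}t\,dt\le\sqrt2\sum_n2^{n+4}\Big(4^{-n}+\frac9{A_n}\Big)<\infty. \tag{8.1}
$$
Define
$$
C(0):=\{0\},\qquad C(t):=t\,\Sigma_{a(t)}-c(t)\quad\text{for }t>0.
$$
By Lemma 8.2(a), condition (H2) holds with $r(t)=t$.

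**Step 2. The speed of $C$ is at most $1-\ell$.** For the Hausdorff distance, $C$ is locally Lipschitz on $]0,T]$ and continuous at $0$. Fix $t\in\,]T_{n+1},T_n[$ at which $\dot c(t)=\gamma(t)p_n$, and let $h\to0$.

By Lemma 8.2(b), every point of $\Sigma_{a(t)}$ and every point of $\Sigma_{a(t+h)}$ occurs in a pair $(\theta,\tilde\theta)\in\Sigma_{a(t)}\times\Sigma_{a(t+h)}$ with
$$
t\|\tilde\theta-\theta\|\le3|h|/A_n+o(h).
$$
The corresponding points of $C(t)$ and $C(t+h)$ differ by
$$
h(\theta-\dot c(t))+t(\tilde\theta-\theta)+o(h),
$$
with a remainder that is uniform over the pairs. Since $\langle\theta,\tilde\theta-\theta\rangle=O(h^2)$, the squared norm of this difference is at most
$$
h^2\Big[1-2\langle\dot c(t),\theta\rangle+\Big(\|\dot c(t)\|+\frac3{A_n}\Big)^2\Big]+o(h^2).
$$
By Lemma 8.2(d) and the inequality $\gamma\le2^{-n-5}$, the bracket does not exceed
$$
1-2^{-n-2}\gamma+4\gamma^2+\frac{18}{A_n^2}\le1-2^{-n-3}\gamma+\frac{18}{A_n^2}=1-2\ell\le(1-\ell)^2.
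$$
Thus, for every $y$, the derivative of $t\mapsto d(y,C(t))$ has modulus at most $1-\ell$ almost everywhere. Hence (H1) holds with $\mu=(1-\ell)\lambda$. Formula (7.2) is again valid, and (7.4) gives (H$_\omega$).

**Step 3. There is no solution.** Suppose that $u$ is a solution on $[0,T']$. It is absolutely continuous, so
$$
\theta(t):=\frac{u(t)+c(t)}t\in\Sigma_{a(t)}
$$
is locally absolutely continuous on $]0,T']$. For almost every $t$, the vector $-\dot u=\dot c-\theta-t\dot\theta$ belongs to the convex cone $N(\Sigma_{a(t)};\theta(t))$. By Lemma 8.2(a), so does
$$
\zeta:=\dot c-t\dot\theta.
$$
Put $B(t):=b_{a(t)}$. For $h>0$ we have $a(t-h)\ge a(t)$, so Lemma 8.2(c) gives
$$
d\big(\theta(t-h),\Sigma_{a(t)}\big)\le\|B(t)-B(t-h)\|.
$$
Apply Lemma 3.3 with $z=\theta(t-h)$, divide by $h$, and let $h\downarrow0$. For almost every $t$, we obtain $-\langle\zeta,\dot\theta\rangle\le3\|\zeta\|\,\|\dot B\|$. It follows that
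$$
\|\zeta\|^2=\langle\zeta,\dot c\rangle-t\langle\zeta,\dot\theta\rangle\le\|\zeta\|\big(\|\dot c\|+3t\|\dot B\|\big),
$$
and therefore
$$
\|\dot\theta(t)\|\le\frac{2\|\dot c(t)\|}t+3\|\dot B(t)\|.
$$
The right side is integrable on $]0,T']$, by (8.1) and the finite length of $(b_a)$. Hence $\theta(t)$ converges in norm to a unit vector as $t\downarrow0$. By Lemma 8.2(d), every coordinate of this vector is zero, a contradiction. $\square$

### 8.3. The critical jump

**Proposition 8.3.** *Let $0<r<\infty$. Theorems 5.1 and 6.1 both fail if equality is allowed in* (H4)*, even when all the sets are $r$-prox-regular and $\mu$ is a single atom of mass $r$.*

*Proof.* Let $C(t)=\mathcal H$ for $t<T$, and let $C(T)=S:=\{d_D\ge r\}$ for a closed convex set $D$. Let $\mu$ be the atom of mass $r$ at $T$. Then $m(s)=0$ for $s<r$, so (H$_\omega$) holds for every gauge. With $\mathcal H=\mathbb R$ and $D=\{0\}$, two regular solutions start from $0$.

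For nonexistence, take $\mathcal H=L^2(0,1)$, $(Ax)(\sigma):=\sigma x(\sigma)$ and $D:=A(\mathbb B)$. Given $x\in\mathcal H$ and $\eta\in\,]0,1[$, choose a unit vector $v$ supported in $[0,\eta]$ with $\langle x,v\rangle\ge0$. Since $\langle z,v\rangle\le\eta$ for all $z\in D$, we have $x+(r+\eta)v\in S$. Thus $d_S\le r$ everywhere, and (H1) holds.

A solution starting from $0$ stays there on $[0,T[$. Its final value $y$ is nonzero and satisfies $-y\in N(S;y)$. By (2.2), $y=P_D(y)+rn$ for a unit vector $n$ parallel to $y$. The point $P_D(y)$ maximizes $\langle\cdot,n\rangle$ on $D$, so it equals $A^2n/\|An\|$. Hence $n$ is an eigenvector of $A^2$. This is impossible, since multiplication by $\sigma^2$ has no eigenvector. $\square$

## 9. Beyond the threshold: the number of exceptional instants

For continuous motions, a weak-$L^1$ bound with a large constant still restricts the dynamics. Each loss of well-posedness uses up one unit of that constant. So does each change of homotopy type; see [4] for related stability results under a lower bound on the weak feature size.

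**Theorem 9.1.** *Assume* (H1)–(H3)*. Suppose that $\mu$ has no atom and that*
$$
\kappa:=\limsup_{s\downarrow0}\frac{m(s)}s<\infty.
$$

(a) *There is a set $Z\subset[0,T[$ with at most $\kappa$ elements and the following property. If $[a,b]\subset I$ and $[a,b[\,\cap Z=\emptyset$, the problem on $[a,b]$ has exactly one solution for every initial point in $C(a)$.*

(b) *If $t_0<\dots<t_p$ and, for each $i$, the sets $C(t_{i-1})$ and $C(t_i)$ are not homotopy equivalent, then $p\le\kappa$.*

*Both bounds are attained for every positive integer $\kappa$.*

*Proof.* For a compact interval $J\subset I$, put $\Lambda_J(s):=\int_{J\cap\{r>s\}}r^{-1}d\nu$. Call $J$ *good* if
$$
\liminf_{s\downarrow0}s\,e^{\Lambda_J(s)}=0.
$$
Truncating $r$ from above does not affect this property. For small $s$ and $\delta\le s$, inequality (3.2) and Lemma 3.1 bound every solution of (3.1) on $J$ by $(\kappa+2)\,s\,e^{\Lambda_J(s)+\|L\|_1}$. Hence (S) holds on a good interval, uniformly over its subintervals.

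The proof of Theorem 5.1 uses (H$_\omega$) and (D) only through (S). Together with Lemma 5.2, it gives existence and uniqueness on all these subintervals, with a common modulus of continuity with respect to the initial point.

Suppose that $J_1,\dots,J_p$ have disjoint interiors and that none of them is good. Then, as $s\downarrow0$,
$$
p\log\frac1s-O(1)\le\sum_i\Lambda_{J_i}(s)\le\Lambda_I(s)\le\int_s^\infty\frac{m(\sigma)}{\sigma^2}\,d\sigma\le(\kappa+o(1))\log\frac1s. \tag{9.1}
$$
Thus $p\le\kappa$.

(a) Let $Z$ be the set of all $t<T$ for which no interval $[t,t+h]$ with $h>0$ is good. By (9.1), $Z$ has at most $\kappa$ elements. To the right of any other instant, solutions exist and are unique locally. They satisfy $\|u(t)-u(s)\|\le2\nu(]s,t])$. A solution on $[a,\tau[$ therefore extends continuously to $\tau$, with $u(\tau)\in C(\tau)$. Continuation proves (a).

(b) We may take $f=0$ and $\beta=0$, since this does not increase $\kappa$. By (9.1), it suffices to show that $C(a)$ and $C(b)$ are homotopy equivalent when $[a,b]$ is good.

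The assumptions are invariant under time reversal. For $s,t\in[a,b]$, let $\Phi_{t,s}:C(s)\to C(t)$ be the solution map of the forward process if $s\le t$, and of the reversed process otherwise. These maps have a common modulus of continuity. Each moves points by at most the $\mu$-measure of the interval between $s$ and $t$.

Put $G(t,x):=\Phi_{a,t}\Phi_{t,a}x$. For $t\le t'$, uniqueness gives
$$
G(t',x)=\Phi_{a,t}\big(\Phi_{t,t'}\Phi_{t',t}\big)\Phi_{t,a}x,
$$
and the map in parentheses moves points by at most $2\mu(]t,t'])$. So $G$ is jointly continuous. It is a homotopy from the identity of $C(a)$ to $\Phi_{a,b}\Phi_{b,a}$. Exchanging $a$ and $b$ completes the proof of (b).

For sharpness, choose distinct instants $\tau_1,\dots,\tau_p\in\,]0,T[$ and put
$$
C(t):=\{x\in\mathbb R:\ |x-4jT|\ge t-\tau_j\text{ for }j=1,\dots,p\}.
$$
Take $\mu=\lambda$ and $r(t)=\inf\{t-\tau_j:\tau_j<t\}$. Then $m(s)=ps$ for small $s$. At each $\tau_j$, uniqueness fails from the point $4jT$, and the number of components increases. $\square$

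## 10. Concluding remarks

The results above show that uniform prox-regularity can be replaced by a condition on the distribution of $r$ with respect to the variation measure. Among conditions of the form (H$_\omega$), the integral test (D) is exact for both existence and uniqueness. For sets described by inequality constraints, Theorem 9.1 of [1] can be applied at each instant separately to estimate $r(t)$. The qualification constant of the constraints may then degenerate in time, provided (H1)–(H4) and (H$_\omega$) hold with a gauge satisfying (D).

We have used the Hausdorff variation and an integrably bounded perturbation throughout. We do not know whether the same threshold holds when only the retraction is controlled, as in [19]. Our subdivisions are also adapted to $r$, and the convergence of the catching-up algorithm along arbitrary subdivisions is left open.

## References

[1] S. Adly, F. Nacry and L. Thibault, Discontinuous sweeping process with prox-regular sets. *ESAIM: COCV* **23** (2017) 1293–1329.

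[2] H. Benabdellah, Existence of solutions to the nonconvex sweeping process. *J. Differ. Eqs.* **164** (2000) 286–295.

[3] C. Castaing, Équation différentielle multivoque avec contrainte sur l'état dans les espaces de Banach. Travaux Sém. Anal. Convexe, Montpellier (1978) Exposé 13.

[4] F. Chazal and A. Lieutier, Weak feature size and persistent homology: computing homology of solids in $\mathbb R^n$ from noisy data samples. *Proc. 21st Symposium on Computational Geometry* (2005) 255–262.

[5] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern and P.R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, New York (1998).

[6] G. Colombo and V.V. Goncharov, The sweeping processes without convexity. *Set-Valued Anal.* **7** (1999) 357–374.

[7] G. Colombo and M.D.P. Monteiro Marques, Sweeping by a continuous prox-regular set. *J. Differ. Eqs.* **187** (2003) 46–62.

[8] M. Edelstein, On nearest points of sets in uniformly convex Banach spaces. *J. London Math. Soc.* **43** (1968) 375–377.

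[9] J.F. Edmond and L. Thibault, BV solutions of nonconvex sweeping process differential inclusions with perturbation. *J. Differ. Eqs.* **226** (2006) 135–179.

[10] J.G. Garrido and E. Vilches, Catching-up algorithm with approximate projections for Moreau's sweeping processes. arXiv:2308.08093 (2023).

[11] J.G. Garrido and E. Vilches, Integral formulations and a Brézis–Ekeland–Nayroles-type principle for prox-regular sweeping processes. arXiv:2603.05376 (2026).

[12] A.N. Godunov, Peano's theorem in Banach spaces. *Funct. Anal. Appl.* **9** (1975) 53–55.

[13] P. Krejčí, G.A. Monteiro and V. Recupero, Non-convex sweeping processes in the space of regulated functions. arXiv:2005.08615 (2020).

[14] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space. *J. Differ. Eqs.* **26** (1977) 347–374.

[15] J.J. Moreau and M. Valadier, A chain rule involving vector functions of bounded variation. *J. Funct. Anal.* **74** (1987) 333–345.

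[16] M. Nagumo, Eine hinreichende Bedingung für die Unität der Lösung von Differentialgleichungen erster Ordnung. *Japan. J. Math.* **3** (1926) 107–112.

[17] O. Perron, Eine hinreichende Bedingung für die Unität der Lösung von Differentialgleichungen erster Ordnung. *Math. Z.* **28** (1928) 216–219.

[18] R.A. Poliquin, R.T. Rockafellar and L. Thibault, Local differentiability of distance functions. *Trans. Amer. Math. Soc.* **352** (2000) 5231–5249.

[19] V. Recupero, Prox-regular sweeping processes with bounded retraction. *J. Convex Anal.* **32** (2025) 731–756.

[20] V. Recupero and F. Stra, Excess-continuous prox-regular sweeping processes. arXiv:2507.21646 (2025).

[21] M. Valadier, Quelques problèmes d'entraînement unilatéral en dimension finie. Travaux Sém. Anal. Convexe, Montpellier (1988) Exposé 8.
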